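\documentclass{amsart}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sh}{short}
\DeclareMathOperator{\ES}{S}
\DeclareMathOperator{\Lat}{\mathcal L}

\title{Every Face Lattice Embeds into the Face Lattice of an Easy LP}
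\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite set $X\subset\Z^d$ defines the problem of maximizing $c^Tx$ over $X$, where $c$ is the input. We ask which face lattices can be embedded into the face lattice of a polynomially solvable problem. The answer is: all of them. For every $n$ we construct a polynomially solvable problem, of polynomial dimension and encoding size, whose face lattice contains that of every integer polytope in $[-2^n,2^n]^d$ with $d<n$. There is even a 0/1-polytope of polynomial dimension with this property. It is solvable in polynomial time given a short table that can be drawn at random; a variant without the table takes time $n^{O(\log n)}$. Hence no characteristic that is monotone under embeddings can certify the hardness of any problem. In particular, a polynomially solvable problem can have an exponential rectangle covering number.
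\end{abstract}

\maketitle

\section{Introduction}

We consider combinatorial optimization problems in their geometric form. A finite set $X\subset\Z^d$ is fixed.

\medskip

\textsc{Given} a vector $c\in\Z^d$.

\textsc{Find} $\max\{c^Tx\mid x\in X\}$.

\medskip

Following Maksimenko~\cite{M14}, we call this the \emph{problem} $X$, and we call $\ES(X)=\log_2\max_{x\in X}\|x\|_\infty$ its \emph{encoding size}. A family of problems is \emph{polynomially solvable} if one algorithm solves all its members in time polynomial in $d$, $\ES(X)$, and the length of $c$.

Let $\Lat(P)$ be the set of nonempty proper faces of a polytope $P$, ordered by inclusion. We write $\Lat(P)\preceq\Lat(Q)$ if there is an \emph{embedding}, that is, a map $\phi\colon\Lat(P)\to\Lat(Q)$ with $F\subseteq G\Leftrightarrow\phi(F)\subseteq\phi(G)$. A numerical characteristic $f$ of polytopes is \emph{monotone} if $\Lat(P)\preceq\Lat(Q)$ implies $f(P)\le f(Q)$. The main example is the \emph{rectangle covering number} $\rc(P)$, the least number of all-ones submatrices that cover the ones of the vertex-facet nonincidence matrix \cite[Theorem~2.12]{FKPT}. It is a lower bound on the extension complexity~\cite{Yan}.

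Maksimenko~\cite{M14} found an intractable simplicial polytope whose face lattice embeds into that of a polynomially solvable cyclic polytope. So a monotone characteristic cannot be an \emph{upper} bound on the complexity of problems. Later he gave an easy and a hard problem with the same face lattice~\cite{M16}. These examples leave open that a monotone characteristic is a useful \emph{lower} bound, and in~\cite{M14} this role is suggested for $\rc$.

The known facts agree with the suggestion. The number $\rc$ is superpolynomial for the correlation, cut, and travelling salesman polytopes~\cite{FMPTW,KW}. It is polynomial for all problems with compact extended formulations. The perfect matching polytope is polynomially solvable and has exponential extension complexity~\cite{Rot}, but its rectangle covering number is $O(n^4)$ \cite[Lemma~3.1]{FKPT}. To our knowledge, no polynomially solvable problem with superpolynomial $\rc$ was known. So we ask the following.

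\begin{question}\label{q:main}
Which face lattices embed into the face lattice of a polynomially solvable problem? Does the face lattice of the travelling salesman polytope?
\end{question}

We show that all of them do, and that one easy problem serves for all polytopes of given dimension and encoding size (theorem~\ref{th:main}).

The starting point is known. The faces of the cone of positive semidefinite matrices correspond to linear subspaces, so they reproduce every incidence pattern. This underlies~\cite{FMPTW}, and in \cite[Section~4.3]{BFPS} it gives a spectrahedron all of whose good polyhedral approximations have large extension complexity. But a spectrahedron is not a polytope, and we need a finite set over which one can optimize exactly. The natural discretization $\{vv^T\mid v\in\{0,1\}^n\}$ is NP-hard.

In section~\ref{sec:nets} we approximate the semidefinite matrices of trace one, with exponential accuracy, by a finite set that admits exact optimization. In section~\ref{sec:subspaces} we place copies of this set in exponentially many faces of the cone, so that at most $n$ copies matter for any given $c$. In section~\ref{sec:01} we give a general method for lifting such sets to easy 0/1-polytopes. The main result is in section~\ref{sec:main}.

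\section{Polyhedral Approximations of the Spectraplex}
\label{sec:nets}

\subsection{Background}

In this section $r\ge4$ is a power of two, and $X,Y,H,c$ are symmetric $r\times r$ matrices. We write $\ip{c}{X}=\tr(cX)$ and $h_Z(c)=\max_{X\in Z}\ip{c}{X}$. The spectral norm is $\|c\|$, and the Frobenius norm is $\|c\|_2$. The \emph{spectraplex} is $\cS=\{X\succeq0\mid\tr X=1\}$, and $\cA$ is the set of its positive definite points. For $X,Y\in\cA$ put
\begin{gather*}
F(X)=-\ln\det(rX),\qquad \|H\|_Y=\|Y^{-1/2}HY^{-1/2}\|_2,\\
D(X,Y)=F(X)-F(Y)+\tr\bigl(Y^{-1}(X-Y)\bigr).
\end{gather*}
The function $F$ is convex, and its minimum is $F(I/r)=0$. Let $\ip{\cdot}{\cdot}_Y$ be the inner product of $\|\cdot\|_Y$. We need four standard facts about this barrier (cf.~\cite{NN}).

\smallskip
(F1) Let $\delta=\|X-Y\|_Y$. If $\delta\le1/2$, then $(1-\delta)Y\preceq X\preceq(1+\delta)Y$, the norms at $X$ and $Y$ differ by a factor $1+O(\delta)$, and
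\[
\delta^2/4\le D(X,Y)\le\delta^2,\qquad |D(X,Y)-\delta^2/2|\le\delta^3 .
\]
Conversely, $D(X,Y)\le1/20$ implies $\delta\le1/2$. Indeed, $D(X,Y)=\sum_i(t_i-\ln(1+t_i))$, where $t_i$ are the eigenvalues of $Y^{-1/2}(X-Y)Y^{-1/2}$.

\smallskip
(F2) All eigenvalues of $X\in\cA$ are at least $e^{-F(X)-1}/r$. Indeed, the product of any $r-1$ eigenvalues of $rX$ is less than $e$.

\smallskip
(F3) Let $F(Y)\ge1/2$. Define $g_Y\ge0$ and a traceless $N_Y$ with $\|N_Y\|_Y=1$ by
\[
-\tr(Y^{-1}H)=g_Y\ip{N_Y}{H}_Y\quad\text{for all traceless }H.
\]
Then $1/8\le g_Y\le\sqrt r$. The upper bound is the Cauchy--Schwarz inequality. If $g_Y<1/8$, then by (F1) we have $F(Y+H)>F(Y)$ for all traceless $H$ with $\|H\|_Y=1/2$. So $I/r$ lies inside this sphere, and $0\ge F(Y)-g_Y/2$, a contradiction.

\smallskip
(F4) Let $B_\lambda=\{X\in\cA\mid F(X)\le\lambda\}$, where $\lambda\ge1$. Let $c$ be nonscalar, and let $X^*$ maximize $c$ on $B_\lambda$. Then $F(X^*)=\lambda$ and $c=\mu I-\gamma(X^*)^{-1}$ for some $\mu$ and some $\gamma=\gamma_\lambda(c)>0$. Hence
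\begin{equation}\label{eq:gap}
\ip{c}{X^*-X}=\gamma\bigl(D(X,X^*)+\lambda-F(X)\bigr)\qquad(X\in\cA).
\end{equation}
Also $\ip{c}{X^*}=\mu-r\gamma$. If $\tr c=0$, then taking traces and using (F2) gives
\begin{equation}\label{eq:mu}
\|c\|/r\le h_{\cS}(c)\le\mu\le re^{\lambda+1}\gamma .
\end{equation}
By (F1), \eqref{eq:gap} and \eqref{eq:mu}, the ellipsoid method~\cite{GLS} approximates $X^*$ to $k$ bits in time polynomial in $r,\lambda,k$, and the length of $c$.

\subsection{Rounding}

Fix an integer $\Lambda\ge2$ and numbers $0<\rho\le\eta$. Let $\cG$ consist of the points of $B_{\Lambda+1}$ with entries in $2^{-\beta}\Z$. By (F2) we may choose $\beta=O(\Lambda+\log(r/\rho))$ so that every $X\in B_\Lambda$ is within $\|\cdot\|_X$-distance $\rho^2$ of $\cG$.

\begin{definition}
A \emph{rounding scheme} is a finite set $\Theta$ of \emph{seeds} together with a polynomial algorithm. Given $\theta\in\Theta$ and a rational $X\in\cA$, the algorithm returns a rational matrix $R_\theta(X)$ and an integer $\dep_\theta(X)\ge0$, the \emph{depth}. We require the following.
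\begin{itemize}
\item[(R1)] If $X\in\cG$, then $R_\theta(X)\in\cA$ and $\|R_\theta(X)-X\|_X\le\eta$.
\item[(R2)] If $\dep_\theta(X)\ge1$ and $\|X'-X\|_X\le\rho$, then $R_\theta(X')=R_\theta(X)$ and $\dep_\theta(X')\ge\dep_\theta(X)-1$.
\item[(R3)] Every $X\in\cG$ has depth at least $2$ for some $\theta\in\Theta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:round}
For every polynomial $p$ there are rounding schemes of two kinds with $p(r)\eta^{3/2}\le\rho\le\eta$.
\begin{itemize}
\item[(a)] The number $\log(1/\rho)$ is polynomial in $r$ and $\Lambda$, and $\Theta$ is an explicit set of size $4r^2$.
\item[(b)] The number $1/\rho$ is polynomial in $r$, and $\Theta$ is an explicit set of size $r^{O(\log r)}$. With probability at least $1-2^{-r}$, this set can be replaced by a random subset of size polynomial in $r$ and $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Both schemes use shifted grids. To \emph{round a number $v$ with shift} $s\in\{0,\dots,M-1\}$, write $\lfloor v\rfloor-s=Mz+w$ with integers $z$ and $0\le w<M$. The result is $Mz+s$, and the depth is $\min(w,M-1-w)$. If the depth is positive and $v$ changes by at most $1$, then the result is unchanged and the depth drops by at most $1$. For a given $v$, only four shifts give depth less than $2$. The depth of a matrix will be the least depth of the numbers rounded.

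In both schemes $\eta=K\rho$ with $K\ge1$ independent of $\rho$. So it suffices to take for $\rho$ a sufficiently small power of two, of order $p(r)^{-2}K^{-3}$.

(a) Let $M=4r^2$, and let a seed be a shift. Round the numbers $X_{ij}/\rho$ and multiply the results by $\rho$. Then reset the last diagonal entry so that the trace is $1$. Property (R2) holds because $\|X'-X\|\le\|X'-X\|_X$. Property (R3) holds because fewer than $r^2$ distinct entries are rounded. By (F2), (R1) holds with $K=8r^43^{\Lambda+2}$.

(b) Let $r=2^t$ and $M=8r^2(t+1)$. A seed is a tuple of shifts $(\theta_0,\dots,\theta_t)$. For a positive definite $X$ of order $2^s$ we define a triangular matrix $L_X$ by recursion. If $s=0$, round $\ln X/(2\ln(1+\rho))$ with shift $\theta_0$ to an integer $k$, and put $L_X=(1+\rho)^k$. If $s\ge1$, factor $X$ into blocks of order $2^{s-1}$:
\[
X=\begin{pmatrix}I&0\\B&I\end{pmatrix}\begin{pmatrix}A&0\\0&S\end{pmatrix}\begin{pmatrix}I&B^T\\0&I\end{pmatrix}.
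\]
Put $V=L_S^{-1}BL_A$. Round the entries of $V/(4\rho)$ with shift $\theta_s$, multiply by $4\rho$, and call the result $\widetilde V$. Put
\[
L_X=\begin{pmatrix}L_A&0\\L_S\widetilde V&L_S\end{pmatrix}.
\]
For $X$ of order $r$ let $R_\theta(X)=L_XL_X^T/\tr(L_XL_X^T)$. The recursion has depth $\log_2r$, and all numbers have polynomial length.

A direct computation gives
\[
L_X^{-1}XL_X^{-T}=T\diag\bigl(L_A^{-1}AL_A^{-T},\,L_S^{-1}SL_S^{-T}\bigr)T^T,\qquad
T=\begin{pmatrix}I&0\\V-\widetilde V&I\end{pmatrix}.
\]
Here $\|T-I\|\le2^{s+1}M\rho$. By induction, all eigenvalues of $L_X^{-1}XL_X^{-T}$ are $1+O(rM\rho)$. This gives (R1) with $K=O(r^5)$.

We prove (R2) by induction on $s$, under the weaker hypothesis $(1-\rho)X\preceq X'\preceq(1+\rho)X$. The case $s=0$ is clear. The hypothesis passes to the blocks $A,A'$ and to the Schur complements $S,S'$. So $L_{A'}=L_A$ and $L_{S'}=L_S$. Write
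\[
X'=G(I+\Delta)G^T,\qquad G=\begin{pmatrix}A^{1/2}&0\\BA^{1/2}&S^{1/2}\end{pmatrix},\qquad\|\Delta\|\le\rho .
\]
Then $B'-B=S^{1/2}\Delta_{21}(I+\Delta_{11})^{-1}A^{-1/2}$. The matrices $L_S^{-1}S^{1/2}$ and $A^{-1/2}L_A$ have norm $1+O(rM\rho)$. Hence $\|V'-V\|\le4\rho$, and each rounded number changes by at most $1$.

Finally, fix $X$. Given $\theta_0,\dots,\theta_{s-1}$, the numbers rounded with shift $\theta_s$ are determined, and there are at most $r^2$ of them. So a random seed has depth at least $2$ with probability at least $1-4r^2(t+1)/M=1/2$. Thus (R3) holds for the set of all $M^{t+1}$ seeds. By the union bound, it holds for $\lceil\log_2|\cG|\rceil+r$ random seeds with probability at least $1-2^{-r}$.
\end{proof}

From now on the algorithms receive $\Theta$ as a table, and ``polynomial time'' allows a polynomial dependence on $|\Theta|$. Our bounds on dimensions, on lengths of numbers and names, and on numbers of levels will not depend on $|\Theta|$.

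\subsection{Nets}

We now cover the boundary of $B_\lambda$ by pieces of discretized paraboloids. A point may be produced in several ways, so we work with \emph{names} of points. Put $\kappa=2^{-9}$ and $\sigma=\eta^{3/2}$.

\begin{lemma}\label{lem:net}
There is a polynomial $p$ with the following property. Take either scheme of lemma~\ref{lem:round}, and let $\lambda\in\kappa\Z$, $1\le\lambda\le\Lambda$. Then there is a finite set of names, each naming a point of $\cA$. The names have polynomial length and can be recognized and evaluated in polynomial time. The set $Z_\lambda$ of the named points has a common denominator of polynomial length. For every rational nonscalar $c$:
\begin{itemize}
\item[(i)] $h_{Z_\lambda}(c)\ge h_{B_{\lambda-\kappa}}(c)$;
\item[(ii)] one can compute in polynomial time a list of names that includes every name whose point $X$ satisfies $\ip{c}{X}\ge h_{Z_\lambda}(c)-\gamma_\lambda(c)\sigma^2/5$.
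\end{itemize}
\end{lemma}

\begin{proof}
We write $O^*(x)$ for a quantity bounded in absolute value by $x$ times a fixed polynomial in $r$. After these polynomials we choose an integer $u$, divisible by $4$ and polynomial in $r$. After $u$ we choose $p$. Since $p(r)\sigma\le\rho\le\eta$, we have $\eta\le p(r)^{-2}$. So we may assume that every $O^*(\eta)$ term is small and that every $O^*(u\sigma)$ term is at most $\rho$.

\emph{Paraboloids.} Say that a rational $Y\in\cA$ \emph{fits} if $F(Y)$, evaluated by a fixed algorithm with error at most $\eta$, is within $5r\eta$ of $\lambda$. For such $Y$ write $g=g_Y$ and $N=N_Y$. Let $t_0=O^*(\eta)$ be the small root of $F(Y)+gt+t^2/2=\lambda$, and let $g_1=g+t_0\ge1/9$. Consider traceless $H$ with $\ip{H}{N}_Y=0$. If $\|H\|_Y$ and $t$ are $O^*(\eta)$, then (F1) gives
\begin{equation}\label{eq:taylor}
F(Y+H+tN)=\lambda+g_1(t-t_0)+\tfrac12(t-t_0)^2+\tfrac12\|H\|_Y^2+O^*(\sigma^2).
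\end{equation}
These $H$ form a space of dimension $m=r(r+1)/2-2$. For $a\in\R^m$ let
\[
q(a)=(m+1)\sum_ia_i^2-\Bigl(\sum_ia_i\Bigr)^2,\qquad |a|^2\le q(a)\le(m+1)|a|^2 .
\]
Using Gram--Schmidt orthogonalization in a fixed order, choose a linear parametrization $H(a)$ of this space with $\|H(a)\|_Y^2=\sigma^2q(a)$. Put $A=\lceil4\eta/\sigma\rceil$ and
\[
P^\circ(a)=Y+t_0N+H(a)-q(a)\frac{\sigma^2}{2g_1}N,\qquad a\in[-A,A]^m .
\]
By a fixed algorithm, replace the matrix coefficients by dyadic approximations with the same traces. This gives
\[
P(a)=P_0+\sum_{i=1}^ma_iE_i-q(a)E_0 .
\]
We require the error in $E_0$, and the error in $P(a)$ for every $a\in[-A,A]^m$, to be at most $\sigma^3$ in the norm $\|\cdot\|_Y$. By (F2), polynomially many bits suffice, and their number can be the same for all $Y$. The map $P^\circ$ is $O^*(\sigma)$-Lipschitz. By \eqref{eq:taylor},
\begin{equation}\label{eq:level}
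P(a)\in\cA,\qquad\|P(a)-Y\|_Y=O^*(\eta),\qquad F(P(a))=\lambda+O^*(\sigma^2).
\end{equation}

\emph{Names.} For $k\in\{0,\dots,m\}$ and $z\in\Z^m$, the \emph{box} $(k,z)$ consists of all $a\in\Z^m$ with
\[
u/4\le a_i-ku-(m+1)uz_i\le(m+1)u-u/4\qquad(1\le i\le m).
\]
Boxes with the same $k$ are at $\ell_\infty$-distance at least $u/2$. Every $a\in\Z^m$ lies in some box, because each coordinate excludes at most one value of $k$.

A name is a tuple $(\theta,Y,k,z,a)$ such that:
\begin{itemize}
\item $\theta\in\Theta$, and $Y$ fits;
\item the box $(k,z)$ lies in $[-A,A]^m$ and contains $a$;
\item the lowest corner $a^\circ$ of the box satisfies $R_\theta(P(a^\circ))=Y$ and $\dep_\theta(P(a^\circ))\ge1$.
\end{itemize}
Its point is $P(a)$. The last condition shows that $Y$ has polynomial length.

Now fix $c$, and let $X^*$ and $\gamma$ be as in (F4). Compute $\widetilde X\in\cG$ with $\|\widetilde X-X^*\|_{X^*}\le\sigma$. All matrices of $\cA$ compared below are within $O^*(\eta)$ of each other, so their norms are interchangeable by (F1).

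\emph{Proof of} (i). Take $\theta$ with $\dep_\theta(\widetilde X)\ge2$, and let $Y=R_\theta(\widetilde X)$. Then $\|X^*-Y\|_Y\le3\eta$, so $Y$ fits. Write $X^*=Y+H(\alpha)+tN$, where $|\alpha|\le3\eta/\sigma$. Since $F(X^*)=\lambda$, equation \eqref{eq:taylor} gives first $t-t_0=O^*(\eta^2)$, and then
\[
t=t_0-\|H(\alpha)\|_Y^2/(2g_1)+O^*(\sigma^2).
\]
So $X^*$ is within $O^*(\sigma^2)$ of $P^\circ(\alpha)$. Round $\alpha$ to $a\in\Z^m$. Then $P(a)$ is within $O^*(\sigma)$ of $X^*$.

A box containing $a$ lies in $[-A,A]^m$, and $P(a^\circ)$ is within $O^*(u\sigma)\le\rho$ of $\widetilde X$. By (R2) we obtain a name of $P(a)$. Now \eqref{eq:gap}, \eqref{eq:level} and (F1) give
\begin{equation}\label{eq:netgood}
h_{Z_\lambda}(c)\ge\ip{c}{X^*}-O^*(\sigma^2)\gamma .
\end{equation}
On the other hand, $h_{B_{\lambda-\kappa}}(c)\le\ip{c}{X^*}-\kappa\gamma$ by \eqref{eq:gap}. This proves (i).

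\emph{Proof of} (ii). Let $(\theta,Y,k,z,a)$ be one of the names in question. By \eqref{eq:gap}, \eqref{eq:level} and \eqref{eq:netgood}, $D(P(a),X^*)=O^*(\sigma^2)$. So $P(a)$ is within $O^*(\sigma)$ of $X^*$ and of $\widetilde X$. Hence $P(a^\circ)$ is within $\rho$ of $\widetilde X$, and (R2) gives $Y=R_\theta(\widetilde X)$.

Define $\widetilde\alpha$ by letting $H(\widetilde\alpha)$ be the $\ip{\cdot}{\cdot}_Y$-orthogonal projection of $\widetilde X-Y$ onto the image of $H$. Then $|\widetilde\alpha-a|=O^*(1)$, which is less than $u/8$ by the choice of $u$. So $k$ and an approximation of $\widetilde\alpha$ determine $z$. This leaves at most $(m+1)|\Theta|$ boxes, and we can compute them.

It remains to find $a$ in its box. We have $\ip{c}{N}=-\gamma\tr((X^*)^{-1}N)=\gamma(g+O^*(\eta))$. Therefore $\ip{c}{E_0}=\gamma\sigma^2(1/2+O^*(\eta))\ge\gamma\sigma^2/4$. Put $b_i=\ip{c}{E_i}/\ip{c}{E_0}$ and $f(a)=\sum_ib_ia_i-q(a)$. Every point of the box gives a name, so $f(a')<f(a)+1$ for every $a'$ in the box. With $s=\sum_ia_i$ we have
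\[
f(a\pm e_i)-f(a)=\pm\bigl(b_i+2s-2(m+1)a_i\bigr)-m .
\]
Hence $\pm\bigl(\frac{b_i+2s}{2m+2}-a_i\bigr)<\frac12$ whenever $a\pm e_i$ lies in the box. Thus $a_i$ is the unique integer on the $i$th side of the box that is nearest to $(b_i+2s)/(2m+2)$. So $a$ is determined by the integer $s$, which takes only $O^*(u)$ values on the box. We try them all and keep the valid names.
\end{proof}

The last step adapts the nearest point algorithm for the lattice $A_m^*$~\cite{MCQ}.

\subsection{Hierarchies}

For 0/1-polytopes we need more than optimization. The next notion is modelled on the hierarchy of Dobkin and Kirkpatrick~\cite{DK}. Related hierarchies for approximating convex bodies in fixed dimension appear in~\cite{AFM}.

\begin{definition}
A \emph{hierarchy} is a finite set of names $\nu$, each with a point $y(\nu)$ and an integer level $\ell(\nu)\ge0$. A name $\nu$ is \emph{$c$-exposed} if $\ip{c}{y(\nu)}>\ip{c}{y(\nu')}$ for all names $\nu'$ of higher level. A family of hierarchies is \emph{efficient} if:
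\begin{itemize}
\item the levels are polynomially bounded, and the names, the points, and a common denominator of the points have polynomial length;
\item in polynomial time one can recognize names, evaluate $y$ and $\ell$, and compute for any rational $c$ a list of names that includes all $c$-exposed ones.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:spec}
For every $k\ge1$ there are finite sets $Z^{(a)},Z^{(b)}\subset\cS$, each with a common denominator of length polynomial in $r$ and $k$, and each satisfying
\begin{equation}\label{eq:approx}
h_Z(c)\ge\lambda_{\max}(c)-2^{-k}\|c\|\qquad\text{for all rational }c.
\end{equation}
The value $h_{Z^{(a)}}(c)$ is computable exactly in polynomial time. The set $Z^{(b)}$ is the set of points of an efficient hierarchy, given the table $\Theta$ of lemma~\ref{lem:round}(b).
\end{theorem}

\begin{proof}
Let $\Lambda=r(k+2)$ and $s=e^{-(\Lambda-\kappa)/r}$. If $v$ is a top unit eigenvector of $c$, then $(1-s)vv^T+sI/r\in B_{\Lambda-\kappa}$. So $Z_\Lambda$ satisfies \eqref{eq:approx}, by lemma~\ref{lem:net}(i). Take $Z^{(a)}=Z_\Lambda$ with scheme (a). Lemma~\ref{lem:net}(ii) gives the optimization algorithm.

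Now use scheme (b), for which $1/\sigma$ is polynomial in $r$. Fix $\vartheta\le\sigma^2/(40r)$ such that $1/\vartheta$ is a polynomially bounded integer. Put
\[
s_0=0,\qquad s_1=\vartheta3^{-\Lambda},\qquad s_{j+1}=(1+\vartheta)s_j\ \ (j\ge1),\qquad t_j=1/(1+s_j).
\]
Let $J$ be the first index with $s_J\ge r^3$. It is polynomially bounded.

The level $(\lambda,j)$, for $0\le j\le J$, consists of the names of $Z_\lambda$, where a point $X$ is replaced by $I/r+t_j(X-I/r)$. The levels are ordered first by decreasing $\lambda=\Lambda,\Lambda-\kappa,\dots,1$ and then by increasing $j$. Above them we put one more level. It consists of the matrices $(I\pm E)/r\in\cS$, where $E$ runs over $e_ie_l^T+e_le_i^T$ for $i<l$ and over $e_ie_i^T-e_re_r^T$ for $i<r$. The set $Z^{(b)}$ of all these points contains $Z_\Lambda$, so \eqref{eq:approx} holds.

We show how to list the exposed names. All names of the top level are listed. If $c$ is scalar, no other name is exposed, so we may assume that $c\ne0$ and $\tr c=0$. Since $t_J\le r^{-3}$, each level $(\lambda,J)$ lies in the convex hull of the top level and has no exposed names.

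Let a name of $X\in Z_\lambda$ be exposed at level $(\lambda,j)$, where $j<J$. Write $h=h_{Z_\lambda}(c)>0$ and $\gamma=\gamma_\lambda(c)$. We claim that
\begin{equation}\label{eq:sink}
(1-t_j)h\le8r\gamma .
\end{equation}
For $\lambda=1$ this follows from \eqref{eq:mu}. Let $\lambda>1$. By (F1) and (F3), the matrix $X^*-N_{X^*}/16$ lies in $B_{\lambda-2\kappa}$. The value of $c$ on it is $\mu-r\gamma-g_{X^*}\gamma/16\ge h-2r\gamma$. By lemma~\ref{lem:net}(i), $h_{Z_{\lambda-\kappa}}(c)\ge h-2r\gamma$. Since the name is exposed, $t_jh>h_{Z_{\lambda-\kappa}}(c)$, and \eqref{eq:sink} follows.

Comparing with the level $(\lambda,j+1)$, we get $t_j\ip{c}{X}>t_{j+1}h$. Therefore
\[
h-\ip{c}{X}<\frac{s_{j+1}-s_j}{1+s_{j+1}}\,h .
\]
For $j\ge1$ the right side is at most $\vartheta(1-t_j)h\le8r\vartheta\gamma$. For $j=0$ it is at most $s_1h\le3r\vartheta\gamma$, by \eqref{eq:mu}. In both cases it is at most $\gamma\sigma^2/5$. So the name is on the list of lemma~\ref{lem:net}(ii).
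\end{proof}

\section{Rational Subspaces}
\label{sec:subspaces}

\subsection{Admissible subspaces}

Fix $n\ge2$. Put $H_j=4^{nj}n2^n$ for $0\le j\le n$, and $H=2^nH_n$. We write $|v|$ for the Euclidean norm.

Let $V\subseteq\R^n$ be a rational subspace of dimension $j\ge1$, and let $\|\cdot\|$ be a norm whose square is a rational quadratic form. The LLL algorithm~\cite{LLL} finds in polynomial time a basis $b_1,\dots,b_j$ of $V\cap\Z^n$ whose Gram--Schmidt vectors satisfy $\|b_i\|\le2^{(k-1)/2}\|b_k^*\|$ for $i\le k$. We always start it from the Hermite normal form, so the result depends only on $V$ and the norm.

Let $k$ be the largest index with $\|b_k^*\|\le H_j$, or $0$ if there is none. Denote the span of $b_1,\dots,b_k$ by $\sh(V,\|\cdot\|)$. This subspace has two properties.
\begin{itemize}
\item It contains every $v\in V\cap\Z^n$ with $\|v\|\le H_j$. Indeed, $\|v\|\ge\|b_l^*\|$ for the last vector $b_l$ that occurs in $v$.
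\item It is spanned by integer vectors of norm at most $2^nH_j$.
\end{itemize}

We call $W\ne0$ \emph{admissible} if $\sh(W,|\cdot|)=W$. This is decidable in polynomial time. An admissible subspace of dimension $j$ is spanned by integer vectors of length at most $2^nH_j$. Every line spanned by an integer vector $v$ with $\|v\|_\infty\le2^n$ is admissible.

\subsection{Clusters}

Choose powers of two $\eps$ and $\tau$, of polynomial length, with
\[
\eps<\frac1{n^2H^n},\qquad 6n\tau+2\sqrt{n8^n\tau}\le\eps .
\]
Let $r\ge4$ be the least power of two greater than $n$. Let $Z$ be either set of theorem~\ref{th:spec}, with $2^{-k}=\tau^n$. For $X\in Z$ let $X_{[j]}$ be its leading $j\times j$ block.

For an admissible $W$ of dimension $j$, compute by a fixed algorithm a dyadic $n\times j$ matrix $U_W$ with range $W$ and $\frac12I\preceq U_W^TU_W\preceq I$. For instance, multiply the reduced basis matrix $B$ by an approximation of $0.9(B^TB)^{-1/2}$. One denominator of polynomial length serves for all $W$. The \emph{cluster} of $W$ is
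\[
K_W=\bigl\{8^j\,U_W\bigl(X_{[j]}+\tau^jI\bigr)U_W^T\ \big|\ X\in Z\bigr\}.
\]
Its points are positive semidefinite matrices with range $W$. Up to an additive constant and a positive factor, optimizing $c$ over $K_W$ means optimizing over $Z$ the matrix $c_W=U_W^TcU_W$, padded with zeros.

The next lemma says that a smaller cluster can beat a larger one only if it lies almost in the kernel of the objective.

\begin{lemma}\label{lem:kernel}
Let $W\subsetneq V$ be admissible, and suppose that $\ip{c}{y}>h_{K_V}(c)$ for some $y\in K_W$. Then $\omega=\|c_V\|_2$ is positive, and $|U_V^Tcv|\le\eps\omega|v|$ for all $v\in W$.
\end{lemma}

\begin{proof}
Let $i=\dim W$, $j=\dim V$, and $U=U_V$. Write $y=UMU^T$ with $M\succeq0$. Then
\[
\tr M\le2\tr y\le2\cdot8^i(1+i\tau^i)\le8^j/2 .
\]
We have $\ip{c}{y}=\ip{c_V}{M}$, so the hypothesis excludes $c_V=0$.

Put $\mu=\max(0,\lambda_{\max}(c_V))$ and $C=\mu I-c_V\succeq0$. Since $r>n$, the number $\mu$ is the largest eigenvalue of the padded matrix $c_V$. So \eqref{eq:approx} gives $h_{K_V}(c)\ge8^j(\mu-2n\tau^j\omega)$. On the other hand, $\ip{c}{y}\le8^j\mu/2-\ip{C}{M}$. Therefore
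\[
\mu\le4n\tau^j\omega,\qquad\ip{C}{M}\le2n8^n\tau^j\omega .
\]
Let $v\in W$ be a unit vector, and write $v=Uw$, where $|w|\le\sqrt2$. We have $y\succeq8^i\tau^iU_WU_W^T\succeq\tau^ivv^T$. Hence $M\succeq\tau^iww^T$, and so $w^TCw\le2n8^n\tau\omega$. As $\|C\|\le2\omega$, we get $|Cw|^2\le4n8^n\tau\omega^2$. Finally,
\[
|U^Tcv|=|c_Vw|\le\sqrt2\,\mu+|Cw|\le\eps\omega .\qedhere
\]
\end{proof}

Call an admissible $W$ \emph{relevant} for $c$ if some point of $K_W$ has a strictly greater value than every point in the cluster of a subspace of higher dimension.

\begin{lemma}\label{lem:chain}
Given $c$, one can compute in polynomial time a list of at most $n$ subspaces that includes all relevant ones.
\end{lemma}

\begin{proof}
Given $V$ of dimension $j\ge1$, we compute $V'\subsetneq V$ that contains every relevant $W\subsetneq V$. Starting from $\R^n$ and repeating this step gives the list. Note that each such $W$ is spanned by integer vectors of length at most $2^nH_{j-1}\le H_j/2$.

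If $V$ is not admissible, take $V'=\sh(V,|\cdot|)$. If $V$ is admissible and $c_V=0$, take $V'=0$, by lemma~\ref{lem:kernel}. Otherwise put
\[
\|v\|^2=|v|^2+\frac{|U_V^Tcv|^2}{\eps^2\omega^2},\qquad V'=\sh(V,\|\cdot\|).
\]
By lemma~\ref{lem:kernel}, $\|v\|\le\sqrt2\,|v|$ on every relevant $W\subsetneq V$. Hence $W\subseteq V'$.

Suppose that $V'=V$. Then $V$ has an integer basis with $|b_i|\le H$ and $|U_V^Tcb_i|\le\eps\omega H$. Its Gram determinant is at least $1$. By Cramer's rule and Hadamard's inequality, each column of $U_V$ has coefficients at most $H^{j-1}$ in absolute value in this basis. So each column of $c_V$ has length at most $nH^n\eps\omega$. This gives $\omega\le n^2H^n\eps\omega<\omega$, a contradiction.

Every subspace in the chain is spanned by integer vectors of length at most $H$. So all steps take polynomial time.
\end{proof}

Let $K^{(a)}$ and $K^{(b)}$ be the unions of all clusters for $Z=Z^{(a)}$ and for $Z=Z^{(b)}$, multiplied by a common denominator. They are subsets of $\Z^{n(n+1)/2}$ of polynomial encoding size.

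\begin{corollary}\label{cor:K}
The sets $K^{(a)}$ and $K^{(b)}$ consist of positive semidefinite matrices. Each contains a positive multiple of $vv^T$ for every nonzero $v\in\Z^n$ with $\|v\|_\infty\le2^n$. The problem $K^{(a)}$ is polynomially solvable. The set $K^{(b)}$ is the set of points of an efficient hierarchy, given the table $\Theta$.
\end{corollary}

\begin{proof}
The cluster of the line $\R v$ consists of positive multiples of $vv^T$.

Among the subspaces whose clusters contain an optimal point, one of largest dimension is relevant. So lemma~\ref{lem:chain} reduces the problem $K^{(a)}$ to at most $n$ optimizations over $Z^{(a)}$.

For $K^{(b)}$, a name is a pair $(W,\nu)$. Here $W$ is admissible and is given by its Hermite basis, and $\nu$ is a name for $Z^{(b)}$. Its level is $(\dim W,\ell(\nu))$, in lexicographic order. If $(W,\nu)$ is $c$-exposed, then $W$ is relevant and $\nu$ is exposed for the padded matrix $c_W$. So all exposed names can be listed.
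\end{proof}

\section{From Hierarchies to 0/1-Polytopes}
\label{sec:01}

Writing the points of an easy problem in binary may produce a hard problem, because the input can then give an independent weight to every bit. We use a redundant encoding instead, in which higher levels have more freedom. The gain from this freedom will outweigh the effect of the individual weights.

\subsection{Codes}

We use list-decodable binary codes \cite{STV,GS}. For all $m$ and $\delta>0$ there is an encoding $E\colon\{0,1\}^m\to\{0,1\}^{R_0}$ with the following properties. The length $R_0$ and the encoding time are polynomial in $m$ and $1/\delta$. In deterministic polynomial time one can list all messages whose codewords agree with a given word in at least $(1/2+\delta)R_0$ positions.

\begin{lemma}\label{lem:code}
Let $R$ be a multiple of $2R_0$. There is an encoding $C\colon\{0,1\}^m\to\{0,1\}^R$ in which every codeword has exactly $R/2$ ones, with the following property. For every rational \emph{test} $a\in[-1,1]^R$, the messages $t$ that \emph{fail} it, in the sense that
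\[
\Bigl|\sum_ia_i\bigl(C(t)_i-\tfrac12\bigr)\Bigr|>\delta R ,
\]
can be listed in polynomial time. Their number is bounded by a polynomial in $m$ and $1/\delta$.
\end{lemma}

\begin{proof}
Let $C(t)$ consist of equally many copies of $E(t)$ and of its complement. Averaging over the copies turns $a$ into a test $a'\in[-1,1]^{R_0}$ for $E$. By thresholding, $a'$ is a convex combination of at most $R_0+1$ sign vectors. If $t$ fails $a$, then $E(t)$ fails one of these sign vectors. So it agrees with the corresponding binary word, or with its complement, in more than $(1/2+\delta)R_0$ positions.
\end{proof}

\subsection{The lifting}

\begin{theorem}\label{th:lift}
For every efficient family of hierarchies with integer points there are polynomially solvable problems $Q\subseteq\{0,1\}^N$, with $N$ polynomial, and affine maps $\Pi$ such that $\Pi(Q)$ is the set of points of the hierarchy.
\end{theorem}

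\begin{proof}
Let the points lie in $[-2^b,2^b]^d$, and let the levels be $0,\dots,L-1$.

\emph{Construction.} A \emph{type} is a pair $(i,j)$ with $1\le i\le d$ and $0\le j\le b$. There are $T=d(b+1)$ types. Put $\delta=1/(128TL)$.

A \emph{tag} is a pair $t=(\nu,s)$, where $\nu$ is a name and $1\le s\le M$. We write tags as messages of length $m$. We choose $M$ greater than $3T$ times the bound of lemma~\ref{lem:code}. This bound is polynomial in $m$, and $s$ occupies only $O(\log M)$ bits, so $m$ and $M$ can both be polynomial. Choose a polynomially bounded multiple $R$ of $2R_0$ such that $e=\delta R$ is an integer and $e\ge d+5$. Put $\Delta=8Te=R/(16L)$.

There are $R$ coordinates of each type, so $N=TR$. For a coordinate $p$ of type $(i,j)$, let $\pi_p\in\Z^d$ be $2^j$ times the $i$th unit vector. Put
\[
\Pi(x)=\sum_p\bigl(x_p-\tfrac12\bigr)\pi_p .
\]
Let $C^t\in\{0,1\}^N$ carry the codeword $C(t)$ in every type. Then $\Pi(C^t)=0$. With $\dist$ the Hamming distance, define for $t=(\nu,s)$
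\[
Q_t=\bigl\{x\in\{0,1\}^N\ \big|\ \Pi(x)=y(\nu),\ \ \dist(x,C^t)\le(2\ell(\nu)+1)\Delta\bigr\},
\]
and let $Q$ be the union of all $Q_t$. The binary expansion of $y(\nu)$ gives a point of $Q_t$ with at most $T$ flips. So $\Pi(Q)$ is the set of points of the hierarchy.

A single $Q_t$ can be optimized by dynamic programming. Within one type, the best way to make given numbers of upward and downward flips is found by sorting. Let $n_{ij}\in[-R,R]$ be the net change in type $(i,j)$. The equations $\sum_j2^jn_{ij}=y(\nu)_i$ are processed digit by digit. The state consists of the carry, which takes $O(R)$ values, and the number of flips used so far. It remains to find a short list of tags that includes an optimal one.

\emph{Prices.} Let $w$ be the input vector. For each level $\ell$ put $K=(2\ell+2)\Delta$ and solve
\[
\max\Bigl\{w^Tz\ \Big|\ \sum_pz_p\pi_p=0,\ \ \sum_p|z_p|\le K,\ \ |z_p|\le\tfrac12\Bigr\}.
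\]
Write $z=z^+-z^-$ and take a basic optimal solution of the resulting linear program. Then $z_p\in\{0,\pm\frac12\}$ for all but $d+1$ coordinates. Let $c\in\R^d$ and $\eps\ge0$ be optimal multipliers of the first two constraints, and let $\bar w_p=w_p-c^T\pi_p$. Let $P^\pm=\{p\mid z_p=\pm\frac12\}$, and let $P^0$ consist of the other coordinates. By complementary slackness,
\[
\bar w_p\ge\eps\ \text{ on }P^+,\qquad\bar w_p\le-\eps\ \text{ on }P^-,\qquad|\bar w_p|\le\eps\ \text{ on }P^0,
\]
and $\sum_p|z_p|=K$ if $\eps>0$. Let $g_p$ be the point of $[-\eps,\eps]$ nearest to $\bar w_p$.

For each type we form three tests. They are the restrictions to this type of $g/\eps$ (taken as zero if $\eps=0$) and of the indicator vectors of $P^+$ and $P^-$. A tag is \emph{$\ell$-typical} if it fails none of these $3T$ tests. By the choice of $M$, every name has an $\ell$-typical tag.

\emph{Claim.} Let $t=(\nu,s)$ and $t'=(\nu',s')$ be $\ell$-typical, with $\ell(\nu)=\ell<\ell(\nu')$. Then for every $x\in Q_t$ there is $x'\in Q_{t'}$ with
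\begin{equation}\label{eq:exchange}
w^Tx'-w^Tx\ge c^T\bigl(y(\nu')-y(\nu)\bigr).
\end{equation}

Since $w^Tx=\bar w^Tx+c^T\Pi(x)+\text{const}$, we need $\bar w^Tx'\ge\bar w^Tx$. For any bits $x_p$ and $C_p$,
\begin{equation}\label{eq:bit}
\bar w_px_p\le\max(\bar w_p-\eps,0)+g_pC_p+\eps|x_p-C_p| .
\end{equation}
Equality holds if $p\in P^+$ and $x_p=1$, if $p\in P^-$ and $x_p=0$, and if $p\in P^0$ and $x_p=C_p$. Put $\Phi=\sum_p(\max(\bar w_p-\eps,0)+g_p/2)$. Summing \eqref{eq:bit} with $C=C^t$ and using the tests $g/\eps$, we get
\begin{equation}\label{eq:upper}
\bar w^Tx\le\Phi+\eps Te+\eps(K-\Delta)=\Phi+\eps K-7\eps Te .
\end{equation}

Obtain $x^\circ$ from $C^{t'}$ by setting the coordinates of $P^+$ to $1$ and those of $P^-$ to $0$. In each type, the numbers of upward and downward flips are within $e$ of half the numbers of coordinates in $P^+$ and in $P^-$. So $\dist(x^\circ,C^{t'})$ is within $3Te$ of $\sum_p|z_p|$. The equality cases of \eqref{eq:bit} give
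\[
\bar w^Tx^\circ\ge\Phi+\eps K-4\eps Te .
\]
Let $\zeta_{ij}$ be the sum of $z_p$ over type $(i,j)$, so that $\sum_j2^j\zeta_{ij}=0$. The net change from $C^{t'}$ to $x^\circ$ in this type is within $2e+(d+1)/2$ of $\zeta_{ij}$.

There are integers $n_{ij}$ with $\sum_j2^jn_{ij}=y(\nu')_i$ and $|n_{ij}-\zeta_{ij}|\le2$. To find them, for $j=0,\dots,b-1$ choose $n_{ij}$ within $1$ of $\zeta_{ij}$ so that $2^{j+1}$ divides $y(\nu')_i-\sum_{l\le j}2^ln_{il}$. Then $n_{ib}$ is determined, and it is within $2$ of $\zeta_{ib}$.

So at most $3e$ further flips in each type turn $x^\circ$ into a point $x'$ with $\Pi(x')=y(\nu')$. These flips can be made in $P^0$. Indeed, $|P^+\cup P^-|\le2K\le R/4$, so in each type $x^\circ$ has at least $R/4$ zeros and $R/4$ ones in $P^0$. Each such flip changes $\bar w^Tx^\circ$ by at most $\eps$. Therefore
\[
\bar w^Tx'\ge\Phi+\eps K-7\eps Te,\qquad\dist(x',C^{t'})\le K+6Te\le(2\ell+3)\Delta .
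\]
Thus $x'\in Q_{t'}$, and comparison with \eqref{eq:upper} proves the claim.

\emph{The algorithm.} For each level $\ell$, compute $c$ and the tests. List all tags that are not $\ell$-typical, using lemma~\ref{lem:code}. List also all $M$ tags of every name on the list of $c$-exposed names. Optimize $w$ over $Q_t$ for each listed $t$, and return the best value.

To see that this is correct, consider the tags $t=(\nu,s)$ for which $Q_t$ contains an optimal point. Take one with the highest level $\ell$. If it is not listed, then it is $\ell$-typical and $\nu$ is not $c$-exposed. So $c^Ty(\nu')\ge c^Ty(\nu)$ for some $\nu'$ of higher level. Take an $\ell$-typical tag $t'$ of $\nu'$. By \eqref{eq:exchange}, $Q_{t'}$ also contains an optimal point, a contradiction.
\end{proof}

\section{The Main Result}
\label{sec:main}

\begin{theorem}\label{th:main}
For every $n\ge2$ there are sets $K_n\subset\Z^{n(n+1)/2}$ and $Q_n,Q_n'\subseteq\{0,1\}^N$, with $\ES(K_n)$ and $N$ polynomial in $n$, that have the following properties.
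\begin{enumerate}
\item If $X\subset\Z^d$, $d<n$, and $\ES(X)\le n$, then $\Lat(\conv X)$ embeds into each of $\Lat(\conv K_n)$, $\Lat(\conv Q_n)$, and $\Lat(\conv Q_n')$.
\item The problems $K_n$ are polynomially solvable.
\item The problems $Q_n$ are solvable in polynomial time, given a table of polynomial size that depends only on $n$. In particular, they have circuits of size polynomial in $n$ and the length of $c$. A random table defines a suitable $Q_n$ with probability at least $1-2^{-n}$.
\item The problems $Q_n'$ are solvable without a table, in time $n^{O(\log n)}$ times a polynomial in the length of $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_n=K^{(a)}$. Apply theorem~\ref{th:lift} to $K^{(b)}$. With the random set $\Theta$ of lemma~\ref{lem:round}(b) we obtain $Q_n$, and with the explicit set we obtain $Q_n'$. Claims (2)--(4) follow from corollary~\ref{cor:K}.

To prove (1), let $K$ be $K^{(a)}$ or $K^{(b)}$. For $x\in X$ put $v(x)=(1,x,0,\dots,0)\in\Z^n$. By corollary~\ref{cor:K}, $K$ contains a positive multiple $y(x)$ of $v(x)v(x)^T$. For a face $F$ of $P=\conv X$, let $W_F$ be the span of $\{v(x)\mid x\in F\cap X\}$. Let $C_F$ be the orthogonal projector onto $W_F^\perp$. The inequality $\ip{C_F}{y}\ge0$ is valid on $K$, so
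\[
\phi(F)=\{y\in\conv K\mid\ip{C_F}{y}=0\}
\]
is a face. It consists of the matrices of $\conv K$ with range in $W_F$. Hence $F\subseteq G$ implies $\phi(F)\subseteq\phi(G)$.

A face of $P$ is the intersection of $P$ with the affine hull of that face. So, for $x\in X$,
\[
y(x)\in\phi(F)\iff v(x)\in W_F\iff x\in F .
\]
It follows that $\phi(F)\subseteq\phi(G)$ implies $F\subseteq G$, and that $\phi(F)$ is nonempty and proper whenever $F$ is. Thus $\phi$ is an embedding. For $Q_n$ and $Q_n'$, compose $\phi$ with taking preimages under $\Pi$.
\end{proof}

This answers question~\ref{q:main}. It also shows that a monotone characteristic which gives valid lower bounds gives only trivial ones.

\begin{corollary}\label{cor:barrier}
Let $f$ be a monotone characteristic. Suppose that it is polynomially bounded on every polynomially solvable family, or else on every family of 0/1-problems with polynomial-size circuits. Then $f(\conv X)$ is bounded by a polynomial in $d$ and $\ES(X)$ for all $X\subset\Z^d$.
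\end{corollary}

\begin{proof}
Take the least $n\ge2$ with $n>d$ and $n\ge\ES(X)$. Then $f(\conv X)$ is at most $f(\conv K_n)$ and at most $f(\conv Q_n)$.
\end{proof}

\begin{corollary}\label{cor:rc}
The convex hulls of $K_n$, $Q_n$, and $Q_n'$ have rectangle covering number at least $1.5^{n-1}$. Moreover, there is a family of 0/1-problems, polynomially solvable without any table, with
\[
\rc\ge\exp\bigl(\exp\bigl(\Omega(\sqrt{\log d})\bigr)\bigr)
\]
in dimension $d$.
\end{corollary}

\begin{proof}
We use the unique disjointness pattern, as in~\cite{FMPTW}. For $a\in\{0,1\}^{n-1}$ put $u=(-1,a)$, and consider the face of $\conv K$ on which $u^Tyu=0$. For $b\in\{0,1\}^{n-1}$, this face contains $y(b)$ if and only if $a^Tb=1$.

The number $\rc$ does not change if all faces are included as rows and columns of the nonincidence matrix \cite[Lemma~2.10]{FKPT}. So the pairs with $a^Tb=0$ are covered by $\rc(\conv K)$ rectangles that contain no pair with $a^Tb=1$. Kaibel and Weltge~\cite{KW} proved that such a covering has at least $1.5^{n-1}$ rectangles. By monotonicity the bound passes to $Q_n$ and $Q_n'$.

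For the last claim, append zero coordinates to $Q_n'$ until the dimension is $d=n^{\lceil\log_2n\rceil}$, for large $n$. The running time becomes polynomial in $d$, and $n=\exp(\Omega(\sqrt{\log d}))$.
\end{proof}

\section{Concluding Remarks}

The rectangle covering bounds for the correlation and travelling salesman polytopes show that these polytopes have no small linear extensions. By theorem~\ref{th:main}, the incidence patterns behind these bounds do not by themselves indicate computational hardness, since all of them occur in one easy polytope.

Our monotonicity condition concerns all embeddings. The main theorem of~\cite{M14} uses only embeddings into cyclic polytopes, so it applies to more characteristics, but to one particular hard problem. Corollary~\ref{cor:barrier} says nothing about nonmonotone characteristics such as the clique number of the graph.

We have not removed the table from claim (3) of theorem~\ref{th:main}. It is used only in lemma~\ref{lem:round}(b).

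\begin{question}
Is there a rounding scheme with an explicit set of seeds of polynomial size and with $1/\rho$ polynomial in $r$?
\end{question}

A positive answer would make the universal 0/1-polytope polynomially solvable by a single algorithm. It would also be interesting to know whether some classical polynomially solvable problem has a superpolynomial rectangle covering number.

\end{document}
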